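# Classification of Connected Algebraic Measurements That Keep Noise-Free Multi-Frame Estimation Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear observed systems are the navigation problems on which invariant filters come with guarantees. We ask whether this class marks the limit of one design technique or the limit of efficient estimation. We study noise-free global estimation of many three-dimensional frames with group affine dynamics on the multi-frame group. For every fixed finite set of linear observed sensors, including sensors that couple several frames, we compute a consistent state in polynomial time without an initial guess. We then classify every additional polynomial measurement whose level set is connected. If that set is a level set of a linear observed sensor, possibly cut by equations of one explicit planar type, the problem remains polynomial. Otherwise it becomes NP-hard in combination with finitely many linear observed sensors on at most three frames each, even for static frames. As an application, the measurement used in camera extrinsic calibration falls on the hard side in space and on the tractable side in the plane.

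## I. Introduction

Linear observed systems [1] combine group affine dynamics with outputs given by a group action. Their estimation error evolves independently of the trajectory, which leads to local stability of the invariant extended Kalman filter (IEKF) [2]. Almost global observers have been constructed for inertial navigation [3], and global observers for a class containing many two-frame systems [4]. A global method of this kind is needed to bring a filter into its region of convergence.

Much work therefore asks which models are linear observed. Barrau and Bonnabel [5] introduced the two-frame group for a single vehicle, and invariant filters have since reached articulated bodies [6]. Liu and Shen [7] constructed the multi-frame group (MFG), listed dynamics and outputs on it, and proposed the list as a test of whether these observer techniques apply. Two questions remain. First, each output listed in [7] reads a single diagonal block of the state. Linear observed sensors can also couple blocks, and to our knowledge no efficient global method covers all of them. Second, failing such a test only excludes one technique, and some other estimator might still succeed. We answer the first question for noise-free data, and the second for noise-free polynomial measurements with connected level sets.

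The closest earlier results come from constraint satisfaction. Over a finite group, Feder and Vardi [8] showed that coset constraints are tractable, and that an added relation makes them NP-complete unless it is a *near subgroup*. Near subgroups remain tractable [9]. Over the additive reals, Bodirsky, Jonsson and von Oertzen [10] related the hardness of extensions of linear programming to a failure of convexity. Hardness is also known for particular sensors, notably ranges [11]. We borrow from [8] the idea of testing a relation inside abelian groups, and from [12] the use of a tower of subgroups. Our state group is both infinite and noncommutative, and flatness of the level sets no longer decides the matter. Some equations that are linear in the matrix entries are hard, while some curved or disconnected sets are tractable.

The contributions, all in dimension three and for the group law of the MFG, are:

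- a normal form for the level sets of all polynomial linear observed sensors, including those that couple frames (Theorem 1);
- a polynomial-time noise-free global estimator for every fixed finite set of such sensors (Theorem 3);
- a classification of the connected algebraic level sets that can be added to all such sets without NP-hardness. Exactly one type of equation, a planar one, goes beyond the linear observed class (Theorems 2, 4 and 5).

## II. Preliminaries

Fix $k\ge0$ and let $V=\mathbb R^{3\times k}$. The two-frame group $K$ consists of pairs $T=(R,p)\in \mathrm{SO}(3)\times V$ with product $(R,p)(R',p')=(RR',p+Rp')$. The cases $k=0,1,2$ are $\mathrm{SO}(3)$, $\mathrm{SE}(3)$ and $\mathrm{SE}_2(3)$.

The diagonal blocks in [7, Thm. 1] identify an MFG with $K^N$. We call these blocks *frames*. Elements of $K^r$ are also written $(R,p)$, and $\pi(R,p)=R$ is their *attitude*. The group affine flows of [7] act on each frame by a map

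$$\Phi(R,p)=\big(\Omega R\Psi,\ \Omega(pA+Ru)+c\big),\tag{1}$$

where $\Omega,\Psi\in\mathrm{SO}(3)$, $A\in\mathrm{GL}(k)$ and $u,c\in V$. These maps form a group containing all left and right translations.

A *subgroup* always means a semialgebraic subgroup, and a *coset* is a translate of one. Subgroups are closed, and subgroups of a vector space are subspaces. Write $\mathrm{Rot}_a(z)$ for the rotation about $a$ whose angle is the argument of the unit complex number $z$. A proper subgroup of $\mathrm{SO}(3)$ is finite, or the stabilizer $\mathrm{SO}(2)_a$ of a vector $a$, or the stabilizer $\mathrm O(2)_a$ of its line. We call $a$ the *axis* in the last two cases.

We use three groups of known facts.

**(F1)** Sets with a first-order definition over the reals are semialgebraic. A first-order condition with algebraic coefficients that has a real solution has a real algebraic solution. A semialgebraic set is a finite union of connected analytic semialgebraic manifolds, and a semialgebraic subset of the same dimension has a relative interior point [13].

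**(F2)** Over a fixed number field, the following take polynomial time in the bit model: linear algebra, solving polynomial systems in a fixed number of real unknowns [14], and testing $\prod_j\gamma_j^{n_j}=1$ with exponents in binary [15]. The same holds for computing Smith normal forms [16], and for reducing a generating set of a permutation group to a size polynomial in the degree [12].

**(F3)** Let $S$ be a finite set with finitely many relations, including all singletons, and let $n>|S|$ be prime. Suppose no map $S^n\to S$ is both invariant under cyclic shifts and preserves every relation when applied coordinatewise. Then satisfiability of conjunctions of these relations is NP-complete [17], [18, Thm. 4.1].

## III. Construction of Tame Readings

**Definition 1.** A **sensor** on $r$ frames is a polynomial map $h$ from $K^r$ to a real vector space. A **reading** is a nonempty level set of a sensor. The sensor is **linear observed** if $h(\chi)=\Theta(\chi)b$ or $h(\chi)=\Theta(\chi)^{-1}b$ for a polynomial representation $\Theta$ of $K^r$ and a vector $b$.

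Frames $i,j$ are **tied** in a subgroup $G\subset\mathrm{SO}(3)^r$ if $g_j=Pg_iP^{-1}$ on $G$ for a fixed rotation $P$. On a coset $GR^0$ this gives an equation $R_j=PR_iQ$, called a *tie*.

**Theorem 1.** *The readings of linear observed sensors are exactly the cosets. Every coset of $K^r$ has the form*

$$R=gR^0\ \text{ with } g\in G,\qquad q:=p+Ru-c\in W,\tag{2}$$

*where $G\subset\mathrm{SO}(3)^r$ is a subgroup, $W\subset V^r$ is a $G$-invariant subspace, and $R^0,u,c$ are constant. Moreover:*

*(a) $G=L\times G'$. The factor $L$ lives on the frames where $G$ projects onto $\mathrm{SO}(3)$ and is defined by ties. The factor $G'$ lives on the other frames and lies in a product of finite groups and groups $\mathrm O(2)_a$.*

*(b) The condition $q\in W$ is a finite set of equations $\Lambda(q)=0$ with $\Lambda$ linear and $G$-equivariant. Each is a **tied equation**, involving only mutually tied frames, or a **sign equation***

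$$\sum_{i,\kappa}\alpha_{i\kappa}^\top q_{i\kappa}=0,\qquad g_i\alpha_{i\kappa}=s(g)\,\alpha_{i\kappa},\tag{3}$$

*where $\kappa$ indexes columns and $s:G\to\{\pm1\}$ is a character.*

*Proof.* Let $H$ be a subgroup, $G=\pi(H)$ and $W=H\cap V^r$. The affine action $v\mapsto Rv+p$ of $H$ on $V^r/W$ factors through the compact group $G$, so averaging gives a fixed point $c$. Hence

$$H=\{(R,p):R\in G,\ p+Rc-c\in W\},$$

and the right translates of $H$ have the form (2).

Compact matrix groups are algebraic, so $H$ is Zariski closed. By Chevalley's theorem [19, Thm. 5.1], it is the stabilizer of a line $\mathbb Rv$ in a polynomial representation. Its character on that line is trivial on $W$ and factors through $G$, so it takes values $\pm1$. Thus $H$ is the stabilizer of $v\otimes v$, and its cosets are readings of a linear observed sensor. Conversely, every such reading is a coset of a stabilizer.

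For (a), each simple ideal of the Lie algebra of $G$ projects to each factor $\mathfrak{so}(3)$ either trivially or isomorphically. It therefore integrates to a copy of $\mathrm{SO}(3)$ on a set of tied frames. Distinct simple ideals commute, so these sets are disjoint. Each copy is normalized by $G$ and is its own normalizer on its set of frames. Their product $L$ is therefore a direct factor.

For (b), decompose $V^r/W$ into irreducible modules $U$ and let $\Lambda:V^r\to U$ be the projections. If $\dim U=1$, we obtain (3). Suppose $\dim U\ge2$ and $\Lambda$ involves frames $i,j$. Then $U$ embeds in $\mathbb R^3$ under both $g_i$ and $g_j$. The resulting intertwiner can be made isometric by polar decomposition, and it or its negative extends to a rotation $P$. The rotations $g_j$ and $Pg_iP^{-1}$ agree on a plane, so they are equal. ∎

A coset is closed under $xy^{-1}z$. The tractable class turns out to be defined by a slightly weaker condition.

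**Definition 2.** A reading $C$ is **tame** if

- **(T1)** $xy^{-1}x\in C$ for all $x,y\in C$;
- **(T2)** $\pi(C)$ is a coset.

**Definition 3.** Let $G$ in (2) be connected. A **chord equation** is

$$\ell(q)=\lambda(g)\,\overline{\ell(q)},\tag{4}$$

where $\lambda:G\to\mathrm U(1)$ is a nontrivial character and $\ell:V^r\to\mathbb C$ is a nonzero real-linear map with $\ell(gq)=\lambda(g)\ell(q)$.

By the proof of Theorem 1(b), the frames involved in $\ell$ are tied. On each of them $G$ preserves a plane, so it projects onto a circle $\mathrm{SO}(2)_a$, and $\lambda$ is the rotation angle. Equation (4) says that a planar vector points along half of that angle, as the chord of a circular arc does. This relation is familiar from the motion of wheeled vehicles [20]. Submanifolds of $\mathrm{SE}(3)$ with property (T1) have been studied in kinematics [21].

Direct substitution shows that the maps (1), applied frame by frame, preserve the forms (2)–(4).

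**Theorem 2.** *A connected reading is tame if and only if it is a connected coset cut by finitely many chord equations. If $k=0$, or if no frame has a circle as its set of attitudes, a connected reading is tame if and only if it is a coset.*

*Proof.* For sufficiency, translate so that $R^0=I$ and $u=c=0$. Since $p=0$ is allowed, (T2) holds. The pair $(\lambda,\ell)$ is a homomorphism to $\mathrm U(1)\ltimes\mathbb C$, and (4) is the preimage of $\{(\zeta^2,\zeta t):|\zeta|=1,\ t\in\mathbb R\}$. For $x=(\zeta^2,\zeta t)$ and $y=(\eta^2,\eta t')$,

$$xy^{-1}x=\Big(\zeta^4\eta^{-2},\ \zeta^2\eta^{-1}\big(2t\,\mathrm{Re}(\zeta/\eta)-t'\big)\Big),$$

which lies in the same set. This gives (T1).

For necessity, translate so that $1\in C$ and put $G=\pi(C)$. Let

$$\Sigma=\{(x,x')\in K^{2r}:xCx'^{-1}=C\}.$$

By (T1), $C=C^{-1}$ and $xCx=C$ for $x\in C$. So $\Sigma$ is invariant under swapping its two entries and contains $(x,x^{-1})$.

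Consider the vectors $v\in V^{2r}$ with $\sigma v-v\in\Sigma\cap V^{2r}$ for all $\sigma\in\Sigma$. They form an affine space, which is nonempty by the proof of Theorem 1. It is swap-invariant, so it contains a point $(c,c)$. After conjugating $C$ by the translation $c$, we have $\pi(\Sigma)\subset\Sigma$. In particular $\rho C\rho=C$ for all $\rho\in G$.

The algebraic set $W_0=C\cap V^r$ is closed under $2x-y$. With any two points it contains infinitely many points of their line, hence the whole line. So $W_0$ is a subspace. Every element of the compact connected group $G$ is a square, and therefore

$$C=\{(\rho^2,\rho w):\rho\in G,\ w\in W_0\}.\tag{5}$$

The square of $(\rho^2,\rho w)$ is $(\rho^4,\rho w+\rho^3w)$. It lies in $C$, whose fibre over $\rho^4$ is $\rho^2W_0$. Thus $W_0$ is invariant under every operator $\rho+\rho^{-1}$.

Write $G=L\times G'$, where $G'$ is now a torus. Let $\rho$ be the half-turn about a unit vector $a$ in a simple factor of $L$. Then $\rho+\rho^{-1}-2I$ acts as $4(aa^\top-I)$ on the frames of that factor and as zero elsewhere. These matrices generate all $3\times3$ matrices. So the part of $W_0$ on these frames splits off and is $G$-invariant.

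On the other frames, let $V_\lambda$ be the isotypic component for the pair of characters $\lambda^{\pm1}$. There $\rho+\rho^{-1}$ acts as $2\,\mathrm{Re}\,\lambda(\rho)$, and a generic $\rho$ separates the components. So $W_0$ splits along them too.

For $\lambda\neq1$, the real subspace $W_0\cap V_\lambda$ of the complex space $V_\lambda$ is cut out by equations $\mathrm{Im}\,\ell=0$ with $\ell$ complex-linear. In (5) these say that $\ell(p)/\lambda(\rho)$ is real, which is (4). Taking $W=W_0+\sum_{\lambda\ne1}V_\lambda$ completes the description. The last assertion holds because a chord equation requires $k\ge1$ and a frame whose attitudes form a circle. ∎

## IV. Global Estimation on MFGs

A **suite** $\mathcal S$ is a fixed finite set of readings defined over the real algebraic numbers. An **instance** consists of $N$ frames and a list of measurements

$$\big(\Phi_1(T_{i_1}),\dots,\Phi_r(T_{i_r})\big)\in C,\qquad C\in\mathcal S.\tag{6}$$

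The $T_i$ are the unknown initial states. The $\Phi_j$ are the known flows (1) up to the time of the measurement, with entries in a fixed real number field $F$. A state satisfying all of (6) is *consistent*.

All readings of one linear observed sensor are translates of each other. One member of $\mathcal S$ therefore represents the whole sensor, with a value $h(x)$ encoded by a state $x$ that produces it.

The suite is **tractable** if, for every $F$, an algorithm decides whether a consistent state exists and, if so, approximates one within $2^{-b}$. Its running time must be polynomial in $N$, $b$ and the bit length of the instance.

### A. Tractability of Cosets and Tame Readings

Let every member of $\mathcal S$ be a coset or a connected tame reading. We construct the algorithm in three steps.

By (F1) we may enlarge $F$ so that the normal forms of these members have entries in $F$. This includes the ties, the elements of all finite projections, an orthonormal basis containing each axis, and a point in each component of $G$. We call entries in $F$ or $F(\sqrt{-1})$ *rational*. Linear equations may be inhomogeneous.

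By copying frames and imposing equality, which is a coset, we make the indices within each measurement distinct. Measurement $\mu$ then consists of an attitude coset $G_\mu R^0$ and tied, sign and chord equations, all rational. Let $X$ be the set of attitudes lying in all the attitude cosets. We reject the instance whenever a set of constraints is found to be empty.

**Step 1: merging tied frames.** Take the ties that occur in Theorem 1 and in the chord equations. They form a graph on the frames, whose components we call *clusters*. Changing variables by maps (1) along a spanning forest gives all frames of a cluster $\nu$ a common attitude $R_\nu$. Bit lengths remain polynomial. Each remaining tie becomes a linear equation $PR_\nu Q=R_\nu$.

Let $D_\nu$ be the set of rotations that satisfy these equations and lie in every projection of an attitude coset to a frame of $\nu$. It is a coset $\Gamma_\nu R$. The group $\Gamma_\nu$ is the intersection of the centralizers of the $P$'s and the projections of the $G_\mu$.

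A rotation preserving two distinct rational lines is rational. So $\Gamma_\nu$ is $\mathrm{SO}(3)$, or $\mathrm{SO}(2)_a$ or $\mathrm O(2)_a$ with $a$ rational, or a finite group of rational matrices. Its isotypic components in $\mathbb R^3$ are rational and easily computed.

We need one observation about circles $\{\mathrm{Rot}_a(z)R^+\}$ with rational data.

> **(∗)** If rational linear equations cut a coset from the circle, that coset is the circle, a rational point, or an antipodal pair on a rational line. It is therefore given by $z^n=\gamma$ with $n\in\{0,1,2\}$ and $\gamma$ rational.

Indeed, the equations define a rational affine subspace of the $z$-plane, and a two-point coset is antipodal.

Call $\nu$ *free* if all the projections above are $\mathrm{SO}(3)$. If some projection is finite, or two have nonparallel axes, then $D_\nu$ is a bounded list of rational points. In the remaining case all proper projections share an axis $a$. Then $D_\nu$ lies on two circles $R^\top a=\pm a'$, and (∗) applies to each. Hence a cluster that is not free has one of two types:

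- *finite*: $D_\nu$ is an explicit list of boundedly many rational points;
- *axial*: all proper projections are infinite with axis $a$, and $\Gamma_\nu$ contains the half-turn about $a$.

**Step 2: eliminating the vectors.** A *node* is a pair $(\nu,E)$, where $E\subset\mathbb R^3$ is an isotypic component of $\Gamma_\nu$. Its unknowns are the $E$-components of all columns $p_{i\kappa}$ with $i\in\nu$. Its *value* is $\Pi_ER_\nu$, where $\Pi_E$ is the orthogonal projection.

Consider a tied or chord equation of measurement $\mu$. It involves a single cluster $\nu$. Every element of $\Gamma_\nu$ commutes with the rotations $P$ of the ties, so it is realized on all frames of the equation by one element of $G_\mu$. Thus $\Lambda$ and $\ell$ are $\Gamma_\nu$-equivariant. A tied equation consequently splits into one equation per node. A chord equation with axis $a$ forces $\Gamma_\nu\subset\mathrm{SO}(2)_a$. It involves only the node containing $a^\perp$, whose value determines $R_\nu$.

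In a sign equation, each nonzero $\alpha_{i\kappa}$ lies in a node on which $\Gamma_\nu$ acts by $\pm1$. This node has at most two values on $D_\nu$, and they are opposite. They are also rational, because the cluster is either finite, or axial with $E=\mathbb Ra$. On $X$ we have

$$R_i^\top\alpha_{i\kappa}=s(g)\,(R_i^0)^\top\alpha_{i\kappa}.$$

So the value at one node of a sign equation determines the values at all its nodes.

Join nodes that share a sign equation, and call the components *blocks*. Different blocks have disjoint unknowns. We now replace each block by rational linear equations on a single $R_\nu$. These will cut a coset or the empty set from $D_\nu$, and on $X$ they will hold exactly when the block is solvable.

*Case 1: the block contains a sign equation.* Choose a root node. For each of its at most two values, propagate the values through the block, and discard the choice if a conflict arises. With all values known, the block is a rational real-linear system, including any chord equations, and we solve it. The surviving root values select all of $D_\nu$, none of it, or one fibre of $R\mapsto\Pi_ER$. Such a fibre is a coset.

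*Case 2: the block contains only tied equations.* It is a single node, with equations $\mathbf Ap+\mathbf B(R_\nu)=\mathbf c$. Here $\mathbf A$ and $\mathbf B$ are rational, linear and $\Gamma_\nu$-equivariant. Solvability means $\mathbf B(R_\nu)\equiv\mathbf c$ modulo the image of $\mathbf A$. This is a rational linear condition. It defines a fibre of an equivariant map on $D_\nu$, hence a coset or the empty set.

*Case 3: the block contains a chord equation and no sign equation.* It is again a single node. If $|D_\nu|\le2$, test each point, noting that every nonempty subset of $D_\nu$ is a coset. By (∗), two irrational points are conjugate in a quadratic extension of $F$. Both then pass or both fail, so the resulting condition is rational.

If $|D_\nu|\ge3$, identify $a^\perp$ with $\mathbb C$ and write $R_\nu=\mathrm{Rot}_a(z)R^+$. The group $\Gamma_\nu$ contains a rotation of order greater than two, so its equivariant maps are complex-linear. After conjugating (4) if needed, each equation is

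$$w=0\quad\text{or}\quad w=\beta z\overline w,\qquad w=\ell(p)+\gamma+\gamma'z,$$

with $\ell$ complex-linear and all coefficients rational.

The antilinear involution $x^*=z\overline x$ exchanges $1$ and $z$. So all equations are linear in $(p,p^*,1,z)$ with constant coefficients. Add their images under $*$, and replace $p^*$ by an independent unknown $p'$. This does not change solvability: if $(p,p')$ is a solution, so is $(p'^*,p^*)$, and their mean has the form $(\tilde p,\tilde p^*)$. Gaussian elimination now leaves equations $\gamma_1+\gamma_2z=0$. These select everything, one rational point, or nothing.

Let $D'_\nu\subset D_\nu$ be the coset cut out by all the new equations. It remains to find $R\in X$ with $R_\nu\in D'_\nu$ for all $\nu$.

**Step 3: solving for the attitudes.** By Theorem 1(a), a free cluster is subject only to $R_\nu\in D_\nu'$. This is a system in nine real unknowns, solved by (F2).

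For the other clusters write $R_\nu=g_\nu R_\nu^+$ with $R^+_\nu$ rational. Here $g_\nu$ ranges over $\Gamma_\nu$ for a finite cluster and over $\mathrm O(2)_a$ for an axial one. Let $\mathcal G$ be the product of these groups and $\mathcal T$ its identity component, a torus. The quotient $\mathcal G/\mathcal T$ is a product of groups whose orders divide a constant $e$ depending only on $\mathcal S$. In particular it is a permutation group of degree $O(N)$.

The remaining conditions come from the sets $D'_\nu$ and the factors $G'_\mu$. List them as $Y_1,\dots,Y_M\subset\mathcal G$. Each is empty or a coset, and involves at most $r$ clusters, where $r$ is the largest arity in $\mathcal S$. Put $X_j=Y_1\cap\dots\cap Y_j$, and let a hat denote the image in $\mathcal G/\mathcal T$.

*Membership in $\hat X_j$ is decidable in polynomial time.* Fix a component of $\mathcal G$. On it each condition is either empty or a system of binomial equations $z^{m}=\gamma$ in the circle coordinates, with $\gamma$ rational. For $D'_\nu$ this is (∗). The group $G'_\mu$ meets each component of its ambient product in the empty set or in a rational translate of a fixed subgroup of a torus, which gives the same form. A system $z^{m_l}=\gamma_l$ is solvable if and only if $\prod_l\gamma_l^{n_l}=1$ for all $n$ in a basis of the integer relations $\sum_ln_lm_l=0$. This is tested by (F2).

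*Each condition has bounded index.* Suppose $X_{j+1}\ne\emptyset$, and write $X_j=H_jx$ and $X_{j+1}=H_{j+1}x$. Let $\mathrm{pr}$ project to the clusters of $Y_{j+1}$. Since $H_{j+1}\supset H_j\cap\ker\mathrm{pr}$,

$$[\hat H_j:\hat H_{j+1}]\le[\mathrm{pr}\,H_j:\mathrm{pr}(H_j\cap\mathcal T)].$$

The group $J=\mathrm{pr}\,H_j\cap\mathrm{pr}\,\mathcal T$ has index at most $e^r$ in $\mathrm{pr}\,H_j$. Its $e$-th powers lie in $\mathrm{pr}(H_j\cap\mathcal T)$. They have index at most $e^r$ in $J$, because $J$ is a closed subgroup of a torus of dimension at most $r$. So the displayed index is at most $B=e^{2r}$.

We now maintain a point $x_j\in\hat X_j$ and generators of $\hat H_j$, starting from $\mathcal G/\mathcal T$. If $\hat X_{j+1}$ is nonempty, it contains $gx_j$ for a word $g$ of length less than $B$ in the generators and their inverses. Testing all such words finds $x_{j+1}$ or proves inconsistency.

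By Schreier's lemma, $\hat H_{j+1}$ is generated by the words $g$ of length less than $2B$ with $gx_{j+1}\in\hat X_{j+1}$. We list these and reduce their number by (F2). Since $B$ is constant, each round takes polynomial time.

At the end, the Smith normal form solves the binomial system on the component $x_M$. Its angles are $\mathbb Q$-linear combinations of the $\arg\gamma_l$ with coefficients of polynomial length, so they can be approximated efficiently. The linear systems of Step 2 then give the vectors, either exactly or as affine functions of the attitudes with coefficients of polynomial length. This proves the following theorem.

**Theorem 3.** *Every suite consisting of readings of linear observed sensors, connected or not, and connected tame readings is tractable.*

**Remark 1.** Once the noise-free data determine the initial state, the algorithm returns it to any precision, without an initial guess or any assumption on the measurement graph. It can therefore initialize an IEKF. The exponent of the running time depends on the suite and has not been optimized.

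### B. Hardness of All Other Connected Readings

Fix a connected reading $C\subset K^r$ defined over the real algebraic numbers. Call a set *definable* if it is obtained by conjunction and existential quantification from $C$ and cosets on at most three frames. These cosets may have arbitrary real coefficients. Definable sets are semialgebraic.

Regard the circle $\mathbb T=\mathrm{SO}(2)_{e_3}$, the Klein four-group $V_4$ and, when $k\ge1$, a line $\mathbb R$ of translations as subgroups of $K$. The following are cosets on at most three frames:

- the graph of a translation of $K$;
- the graph of a semialgebraic homomorphism between subgroups of $K$;
- the graph of multiplication in an abelian subgroup of $K$.

Hence $\pi(C)$ is definable. Definable sets are closed under translations, and under images and preimages by continuous homomorphisms between powers of $\mathbb T$. Consider the following property.

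> **(H)** Every finite nonempty definable subset of $\mathbb T^m$, $\mathbb R$ or $V_4$ is a coset.

We show that the failure of (H) gives hardness, and that (H) forces $C$ to be tame.

**Lemma 1.** *If (H) fails, there is a suite $\mathcal S_0$ of cosets on at most three frames such that consistency for $\mathcal S_0\cup\{C\}$ is NP-hard, with all flows equal to the identity.*

*Proof.* Let $S$ violate (H). Write its ambient group additively and translate so that $0\in S$. Treat the coefficients of the auxiliary sets in its definition as unknowns. It is a first-order condition that these sets be cosets and define a non-coset of $|S|$ elements containing $0$. By (F1) we may take the coefficients algebraic.

Choose a prime $n>|S|$. Equip $S$ with its singletons and the finitely many nonempty relations $y_1+\dots+y_n=\gamma$. All are definable with algebraic coefficients.

Suppose a cyclic map $f:S^n\to S$ preserves them. Applying $f$ to the $n$ cyclic shifts of $x\in S^n$ gives

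$$n f(x)=x_1+\dots+x_n.$$

So the $n$-fold sumset of $S$ has at most $|S|$ elements. It contains $S+S\supset S$, whence $S+S=S$ and $S$ is a subgroup. This is a contradiction.

By (F3) the finite problem is NP-complete. Replacing each of its relations by the corresponding definition is a polynomial reduction that uses finitely many cosets. ∎

**Lemma 2.** *Under (H), every nonempty definable $S\subset\mathbb T^m$ is a coset.*

*Proof.* First, an infinite definable $S\subset\mathbb T$ equals $\mathbb T$. Otherwise translate so that $1\notin S$. Since $S$ contains an arc, for a large prime $n$ it contains between $2$ and $n-1$ of the $n$-th roots of unity. These do not form a coset, contrary to (H).

Now induct on $d=\dim S$. The case $d=0$ is (H). Let $d\ge1$. Divide by the subgroup of translations preserving $S$. The quotient is a torus, and $S$ is the preimage of its image. If the dimension drops, we are done. We may thus assume that no nontrivial translation preserves $S$, and derive a contradiction.

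Choose a character $\xi$ that is nonconstant on each of the finitely many $d$-dimensional connected analytic pieces of $S$. Then $\xi(S)=\mathbb T$. So each fibre $S_t=\{x\in S:\xi(x)^2=t\}$ has at least two points and dimension less than $d$. By induction it is a coset of a nontrivial subgroup $H_t$.

A torus has only countably many closed subgroups. Hence some $h\ne1$ lies in $H_t$ for infinitely many $t$. The definable set $\xi^2(S\cap h^{-1}S)$ is then infinite, so it equals $\mathbb T$. Every $S_t$ therefore contains a pair $x,hx$, which gives $h\in H_t$ for all $t$. Thus $hS=S$, a contradiction. ∎

**Lemma 3.** *Under (H), $C$ satisfies (T1).*

*Proof.* Let $x,y\in C$. If $k=0$, then $y^{-1}x$ lies in a torus. Its intersection with $y^{-1}C$ is a subgroup by Lemma 2, and the claim follows.

Let $k\ge1$ and let $(R_i,p_i)$ be the frames of $y^{-1}x$. If $R_i\ne I$ has unit axis $a_i$, write $p_i=(I-R_i)c_i+v_i$ with $v_i=a_ia_i^\top p_i$. Put

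$$\varphi_i(t,\tau)=\big(\mathrm{Rot}_{a_i}(t_i),\ (I-\mathrm{Rot}_{a_i}(t_i))c_i+\tau v_i\big).$$

If $R_i=I$, put $\varphi_i(t,\tau)=(I,\tau p_i)$. This defines a homomorphism $\varphi:\mathbb T^r\times\mathbb R\to K^r$ whose image contains $y^{-1}x$. The graph of each $\varphi_i$ is a coset on three frames. So $S=\varphi^{-1}(y^{-1}C)$ is definable and algebraic, and contains the identity. It suffices to show that $S$ is a subgroup, since then $(y^{-1}x)^2\in y^{-1}C$.

The projection $S'\subset\mathbb T^r$ of $S$ is a subgroup by Lemma 2. Each fibre over $S'$ is an algebraic subset of $\mathbb R$, so by (H) it is a point or the whole line.

Suppose the fibre over some $t_0$ is the line. The definable set

$$\{(t,t'):\exists\tau\ \ (t,\tau)\in S,\ (t',\tau+1)\in S\}$$

contains $S'\times\{t_0\}$ and $\{t_0\}\times S'$. It is a coset by Lemma 2, so it contains $(t,t)$ for all $t\in S'$. Then every fibre is the line, and $S=S'\times\mathbb R$.

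Otherwise $S$ is the graph of a function $\psi:S'\to\mathbb R$ with $\psi(1)=0$. The definable set $\{(t,t'):\psi(tt')=\psi(t)+\psi(t')\}$ contains $S'\times\{1\}$ and $\{1\}\times S'$. By Lemma 2 it equals $S'\times S'$, so $S$ is again a subgroup. ∎

**Lemma 4.** *Under (H), $C$ satisfies (T2).*

*Proof.* Put $Z=\pi(C)$ and translate so that $I\in Z$. By Lemma 3, $Z$ is invariant under the reflection $y\mapsto xy^{-1}x$ at each of its points $x$.

The two-sided translations preserving $Z$ form a compact group, which contains the product of any two such reflections. The orbit of $y$ therefore contains $xy^{-1}x$ for every $x\in Z$. The map $x\mapsto xy^{-1}x$ fixes $y$ and is injective near $y$, so the orbit has the same local dimension at $y$ as $Z$. By (F1) it has an interior point in $Z$, and by homogeneity it is open.

Since $Z$ is connected, it is a single orbit, hence a compact submanifold. It is invariant under the geodesic symmetries at its points, so it is totally geodesic. Thus $Z=\exp\mathfrak p$, where $\mathfrak p=T_IZ$ satisfies $[[\mathfrak p,\mathfrak p],\mathfrak p]\subset\mathfrak p$ [22, Ch. IV, §7].

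Suppose $\mathfrak p$ is not a subalgebra. We first find a subalgebra $\mathfrak s\cong\mathfrak{so}(3)$ that meets $\mathfrak p$ in exactly a plane.

Put $\mathfrak k=[\mathfrak p,\mathfrak p]$. Then $\mathfrak p\cap\mathfrak k$ is an ideal of the Lie algebra $\mathfrak p+\mathfrak k$. Its orthogonal ideal is $\mathfrak l=(\mathfrak l\cap\mathfrak p)\oplus(\mathfrak l\cap\mathfrak k)$. Acting by $-1$ and $+1$ on these summands defines an automorphism $\sigma$ of $\mathfrak l$. It is nontrivial on $[\mathfrak l,\mathfrak l]$, for otherwise $\mathfrak l\cap\mathfrak p$ would be central and $\mathfrak p$ a subalgebra.

The simple ideals of $\mathfrak l$ are copies of $\mathfrak{so}(3)$. If $\sigma$ preserves one and acts nontrivially on it, take it as $\mathfrak s$. Otherwise $\sigma$ moves a simple ideal $\mathfrak s_1$, and we take $\mathfrak s=\{\omega+\sigma\theta\omega:\omega\in\mathfrak s_1\}$ with $\theta$ a half-turn of $\mathfrak s_1$. In both cases $\sigma$ acts on $\mathfrak s$ as a half-turn. Its $(-1)$-eigenspace $\mathfrak s\cap\mathfrak p$ is a plane.

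Each coordinate projection of $\mathfrak s$ is zero or an isomorphism. So $\mathfrak s$ is the image Lie algebra of an embedding $\iota:\mathrm{SO}(3)\to\mathrm{SO}(3)^r$, chosen to send horizontal axes to $\mathfrak s\cap\mathfrak p$. The set $S=\iota^{-1}(Z)$ is definable and contains all rotations about horizontal axes.

For $n\ge2$, consider the dihedral group generated by a vertical rotation of order $2^n$ and a horizontal half-turn. Its quotient by the vertical rotations of order dividing $2^{n-1}$ is $V_4$. The part of $S$ in this dihedral group has a definable image in $V_4$, containing the identity and both classes of horizontal half-turns. By (H) it contains the fourth class. So $S$ contains a vertical rotation of order exactly $2^n$, for every $n\ge 2$.

By Lemma 2, $S$ contains all vertical rotations. Hence $\mathfrak s\subset\mathfrak p$, a contradiction. So $\mathfrak p$ is a subalgebra. Its connected group has a bi-invariant metric, so its exponential is onto, and that group is $Z$. ∎

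Lemmas 1, 3 and 4, with Theorem 1, prove the following theorem.

**Theorem 4.** *Let $C$ be a connected reading, defined over the real algebraic numbers, that is not tame. There is a suite $\mathcal S_0$ of readings of linear observed sensors, each on at most three frames, such that consistency for $\mathcal S_0\cup\{C\}$ is NP-hard even for static frames.*

**Remark 2.** Knowing that the data are consistent does not help. A point within a fixed small distance of a consistent state can be rounded to a solution of the finite problem in Lemma 1, and that solution can be verified. Unless P = NP, no polynomial-time estimator finds such a point on all consistent instances.

Theorems 1–4 together give the classification.

**Theorem 5.** *Assume $\mathrm P\ne\mathrm{NP}$. For a connected reading $C$ defined over the real algebraic numbers, the following are equivalent:*

1. *$\mathcal S\cup\{C\}$ is tractable for every suite $\mathcal S$ of readings of linear observed sensors.*
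2. *$C$ is closed under $xy^{-1}x$ and its attitudes form a coset.*
3. *$C$ is a connected reading of a linear observed sensor, cut by finitely many chord equations.*

*If $k=0$, or if no frame has a circle as its set of attitudes, these conditions hold exactly when $C$ is a reading of a linear observed sensor.*

**Remark 3.** Condition 2 is first-order, so it can be decided from the equations of the sensor. The classification applies reading by reading, and the stabilizer may depend on the measured value. Hardness concerns networks that combine $C$ with the suite $\mathcal S_0$, which depends on $C$. A more restricted network may be easy for other reasons, for example if no measurement couples two frames.

## V. Application in Navigation

Consider the depth-camera inertial odometry of [7]. Take the IMU state $(R,p,v)$ and the constant extrinsics $(R_c,p_c)$ as two frames with $k=2$, leaving one column of the second frame unused. In these coordinates the noise-free flows have the form (1).

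*One landmark.* Observing a known landmark $p_l$ at position $y$ in the camera gives

$$p+Rp_c+RR_cy=p_l.$$

This reading is connected and its attitude set is $\mathrm{SO}(3)^2$, so it is tame only if it is a coset. By (2), the fibres of a coset over different attitudes are parallel. Here their direction $\{p+Rp_c=0\}$ depends on $R$, so Theorem 4 applies.

*Three noncollinear landmarks.* These determine the camera pose. After translation the reading is

$$RR_c=I,\qquad p+Rp_c=0.\tag{7}$$

It satisfies (T1). It fails (T2), because inversion is not a homomorphism of $\mathrm{SO}(3)$. Theorem 4 applies again.

*The planar case.* Suppose the reading also fixes the vertical in both frames, so that $R=\mathrm{Rot}_{e_3}(z)$ and $R_c=\mathrm{Rot}_{e_3}(\overline z)$. The vertical part of (7) is a sign equation. In complex coordinates its horizontal part is $\delta:=p+zp_c=0$. The chord equations for

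$$\ell_1=p-\overline{p_c},\qquad \ell_2=\sqrt{-1}\,(p+\overline{p_c})$$

are $\delta=z\overline\delta$ and $\delta=-z\overline\delta$, and together they say $\delta=0$. This reading is not a coset, but it is tame. By Theorem 3 it can be combined with any finite set of linear observed sensors.

Other common readings are classified in the same way. In the table, "hard" is meant in the sense of Theorem 4.

| Reading | Class | Reason |
|---|---|---|
| Body-frame landmark, or GNSS with a known lever arm | tractable | coset |
| Relative attitude or relative pose | tractable | coset |
| Pose of an object up to a finite symmetry | tractable | disconnected coset |
| Three verticals and the sum of three headings | tractable | coset |
| Positive range to a beacon | hard | (T1) fails on a sphere |
| Line of sight, $p_l-p\in\mathbb R\,Ry$ | hard | fibres are not parallel |
| Relative position, $p_j-p_i=R_iy$ | hard | $\{p_i=p_j\}$ is not invariant under $\mathrm{SO}(3)^2$ |

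## VI. Conclusion

On three-dimensional multi-frame groups, every fixed finite set of polynomial linear observed sensors admits noise-free global estimation in polynomial time. Unless P = NP, the only connected algebraic readings that can be added to all such sets are cosets cut by planar chord equations. Disconnected readings that are not cosets, inequality constraints and noisy data are not classified here.
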